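# Heteroscedastic Nested Error Regression without Normality or Variance Functions: Minimax Rates and a Threshold at Seven Units per Area

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nested error regression model in which each of $m$ areas has its own unrestricted variance and the intraclass correlation is common. The distributions are unspecified and may differ between areas. After standardization, we assume only bounded fourth moments and bounded error densities. For $n$ units per area and area-level covariates, we determine the minimax rate, in probability, for estimating the correlation and for reproducing the best linear unbiased predictor. Uniform consistency is impossible for $n\le3$. The rate is $1/\log m$ for $n=4$, $m^{-1/3}$ for $n=5$, $(\log m/m)^{1/2}$ for $n=6$, and $m^{-1/2}$ for $n\ge7$. One closed-form estimator without tuning constants attains all four rates. The lower bounds hold even if any fixed number of moments are those of a normal law. For the correlation, the rates for $n\ge5$ remain attainable with any fixed number of unit-level covariates. In the intercept-only model with variance ratios at most $H$, the unavoidable loss of efficiency is of order $H^{(6-n)/4}$ for $2\le n\le5$, $\log H$ for $n=6$, and one for $n\ge7$. Without random effects, which is the Neyman–Scott common mean problem, the threshold is six.

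*Keywords and phrases:* empirical best linear unbiased predictor; heteroscedastic variance; incidental parameters; leave-one-out weights; minimax rate; small area estimation

## 1. Introduction

Small area estimation from unit-level data is usually based on the nested error regression model of Battese, Harter and Fuller (1988), which has normal distributions and equal variances. Jiang and Nguyen (2012) introduced a heteroscedastic (HNER) version. In area $i$, the errors have an unknown variance $\sigma_i^2$ and the random effect has variance $\lambda\sigma_i^2$. The $\sigma_i^2$ cannot be estimated consistently from small areas, but the best linear unbiased predictor (BLUP) involves only $\lambda$ and the regression coefficient $\beta$. Jiang and Nguyen proved that maximum likelihood estimates these consistently under normality. Kubokawa, Sugasawa, Ghosh and Chaudhuri (2016) kept normality and made the variances random.

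Sugasawa and Kubokawa (2017) set out to relax normality and homoscedasticity together. They did so by requiring the variances to be a specified function of covariates. Their concluding section describes the resulting choice: the earlier models need normality, and theirs needs a variance structure. Unweighted moment estimators need neither, but they deteriorate without bound as the variances spread out. Such spread occurs in practice. In the land price data of Sugasawa and Kubokawa, the gamma law fitted to the precisions has shape close to 2.

We ask whether the result of Jiang and Nguyen can be obtained with neither normality nor any restriction on the $\sigma_i^2$. The answer depends on the number $n$ of units per area. Suppose that the covariates are at area level, that the standardized fourth moments and error densities are bounded, and that the distributions may differ between the $m$ areas. We prove that the minimax rate for $\rho=\lambda/(1+\lambda)$ and for the BLUP is the sequence $\psi_{m,n}$ below. For the intercept-only model with variance ratios at most $H$, we also find the unavoidable factor $\kappa_n(H)$ by which squared errors exceed those attainable with known variances.

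| $n$ | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|
| $\psi_{m,n}$ | $1$ | $1$ | $1/\log m$ | $m^{-1/3}$ | $(\log m/m)^{1/2}$ | $m^{-1/2}$ |
| $\kappa_n(H)$ | $H$ | $H^{3/4}$ | $H^{1/2}$ | $H^{1/4}$ | $\log H$ | $1$ |

With seven units, therefore, dropping both assumptions costs only a constant factor. With six or fewer, no method achieves this. Under normality and with $\beta$ known, two units already give the rate $m^{-1/2}$.

The closest earlier work concerns models without random effects. Neyman and Scott (1948) showed that three normal replicates suffice to estimate a common mean with bounded loss of efficiency; see also Bickel and Klaassen (1986). Carroll and Cline (1988) showed that weights estimated from replicates generally cause inconsistency under asymmetric errors. They also found that sample-variance weights converge slowly with fewer than six normal replicates. The heavy tails of reciprocal variances behind their rates also produce ours. In their setting a better estimator removes the slow rates, whereas here no estimator does. Recent work with one observation per variance assumes normal or symmetric errors (Devroye et al., 2023; Compton and Valiant, 2024; Han, Shetty and Shkrob, 2026). Hall and Maiti (2006) treated non-normal nested errors with known variance ratios. We are not aware of earlier lower bounds for the present problem.

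Our estimator weights each unit by a variance computed from the other units of its area. Independent weights were used by Altonji and Segal (1996). Leave-out constructions were used by Kline, Saggio and Sølvsten (2020) and Ignatiadis et al. (2023), and their form goes back to the unbiased estimators of zero in Hoeffding (1977). The lower bounds use Le Cam's method with moment matching, as in Wang, Brown, Cai and Levine (2008). The main new step is Lemma 4, which hides a change of parameter in a sequence of areas with increasing variances.

Section 2 gives the model, the estimators and their rates. Section 3 treats prediction and optimality, and Section 4 discusses the scope of the results. The proofs are collected in the Appendix.

## 2. HNER Models with Unrestricted Variances

### 2.1 Model settings

For $i=1,\dots,m$ and $j=1,\dots,n_i$, let
$$y_{ij}=x_{ij}'\beta+v_i+\varepsilon_{ij},\qquad v_i=\sigma_iu_i,\qquad \varepsilon_{ij}=\sigma_ie_{ij}. \tag{1}$$
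All $u_i$ and $e_{ij}$ are independent with mean zero, $\operatorname{Var}(u_i)=\lambda\ge0$ and $\operatorname{Var}(e_{ij})=1$. The errors within an area are identically distributed. The laws of $u_i$ and $e_{ij}$ are unknown and may depend on $i$. The $\sigma_i$ are arbitrary positive numbers.

Write $y_i$ and $X_i$ for the response vector and design matrix of area $i$, $X$ for the full design, and $\Sigma$ for the covariance matrix of all responses. Put $d_i=\operatorname{rank}(\mathbf 1,X_i)-1$. Thus $d_i=0$ for area-level covariates. The subscript $i(j)$ refers to area $i$ with unit $j$ deleted, and a bar denotes an average.

### 2.2 Estimation

Let $r_{ij}=v_i+\varepsilon_{ij}$ and
$$z_{ij}=\bar r_{i(j)}-\rho r_{ij}=(v_i-\rho r_{ij})+\bar\varepsilon_{i(j)}.$$
We have $E[r_{ij}(v_i-\rho r_{ij})]=0$, and $(v_i,\varepsilon_{ij})$ is independent of $\varepsilon_{i(j)}$. Hence every bounded function $w$ of $\varepsilon_{i(j)}$ satisfies
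$$E[w\,r_{ij}]=0,\qquad E[w\,r_{ij}z_{ij}]=0. \tag{2}$$
The second identity holds although $w$ and $z_{ij}$ are dependent, so only one unit has to be left out.

Let $s_{ij}^2$ be the residual mean square from regressing $y_{i(j)}$ on $(\mathbf 1,X_{i(j)})$. It is a function of $\varepsilon_{i(j)}$. For area-level covariates it is the sample variance of the other units. With $w_{ij}=s_{ij}^{-2}$, define
$$\hat\beta=\Big(\sum_{i,j}w_{ij}x_{ij}x_{ij}'\Big)^{-1}\sum_{i,j}w_{ij}x_{ij}y_{ij}. \tag{3}$$
For the correlation, observe that
$$\bar y_{i(j)}=\rho y_{ij}+\bar x_{i(j)}'\beta-\rho x_{ij}'\beta+z_{ij}. \tag{4}$$
We define $\hat\rho$ as the coefficient of $y_{ij}$ in the least squares regression of $\bar y_{i(j)}$ on $(y_{ij},x_{ij},\bar x_{i(j)})$ with weights $w_{ij}$. Redundant covariates are dropped, and the result is clipped to $[0,1]$, or set to zero if undefined.

This construction spends $d_i$ degrees of freedom in each area. The following variant avoids that cost. Assign each area to one of two halves by a fair coin. Call $b$ *$N$-stable* if, for every $b'$, at most $m/8$ areas of the first half satisfy
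$$\|y_i-X_ib\|>N\|y_i-X_ib'\|.$$
Take the least positive integer $N$ for which such a vector exists, and let $\tilde\beta$ be a measurable choice of it (zero if there is none). Define $\hat\rho^*$ like $\hat\rho$, using only the second half, with $s_{ij}^2$ the sample variance of $y_{il}-x_{il}'\tilde\beta$ over $l\ne j$.

### 2.3 Large sample properties

**Assumption (A)**

- (A1) The dimension $p$ of $\beta$ is fixed, $n_i\le\bar n$, and $X$ is nonrandom with rank $p$.
- (A2) For a constant $K\ge3$, we have $Eu_i^4\le K$ and $Ee_{ij}^4\le K$, and $e_{ij}$ has a density bounded by $K$.

There is no condition on the $\sigma_i$ or on the leverages. All $O_p$ statements are for $m\to\infty$ and are uniform over the designs, parameters and distributions satisfying (A).

**Theorem 1.** *Assume (A).*

*(i) If $n_i-d_i\ge n\ge5$ for all $i$, then*
$$\hat\rho-\rho=O_p(\psi_{m,n}),\qquad (\hat\beta-\beta)'X'\Sigma^{-1}X(\hat\beta-\beta)=O_p(m\psi_{m,n}^2).$$

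*(ii) If $n_i=n=4$ and $d_i=0$ for all $i$, then $\hat\rho-\rho=O_p(\psi_{m,4})$.*

For $n\ge7$, every linear function of $\hat\beta$ thus has the same order of error as generalized least squares with all variances known.

**Theorem 2.** *Assume (A). If $n_i\ge n\ge5$ for all $i$, then $\hat\rho^*-\rho=O_p(\psi_{m,n})$, whatever the $d_i$.*

## 3. Prediction and Risk Evaluation

### 3.1 Empirical predictor

With known parameters, the BLUP of $\mu_i=\bar x_i'\beta+v_i$ is
$$\tilde\mu_i=\bar x_i'\beta+\gamma_i(\rho)(\bar y_i-\bar x_i'\beta),\qquad \gamma_i(\rho)=\frac{n_i\rho}{1+(n_i-1)\rho}.$$
Its mean squared error is $\lambda\sigma_i^2/(1+n_i\lambda)$. We therefore measure the distance of a predictor $\check\mu$ from the BLUP on the scale of each area:
$$\operatorname{Loss}(\check\mu)=\frac1m\sum_{i=1}^m\min\Big\{1,\frac{(\check\mu_i-\tilde\mu_i)^2}{\sigma_i^2}\Big\}.$$
Let $\hat\mu_i$ be the empirical BLUP obtained by substituting $(\hat\beta,\hat\rho)$.

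**Theorem 3.** *In both cases of Theorem 1, $\operatorname{Loss}(\hat\mu)=O_p(\psi_{m,n}^2)$. In case (i) this also holds without the truncation at one.*

### 3.2 Minimax lower bounds

From here on, $x_{ij}=1$ and $n_i=n$. Fix an integer $k\ge4$, a number $\eta\in(0,1)$, and $\lambda_0>0$ with $3\lambda_0^2<K$. Let $\mathcal N$ be the part of model (A) in which $|\lambda-\lambda_0|\le\eta$ and the laws of $e_{ij}$ and $u_i/\sqrt\lambda$ are nearly normal in the following sense. They have bounded support, have the first $k$ moments of $N(0,1)$, and lie within total variation distance $\eta$ of $N(0,1)$. The $\sigma_i$ remain arbitrary.

**Theorem 4.** *Let $n\ge2$ and let $\beta=0$ be known. There is $c>0$ such that, for all large $m$,*
$$\inf_{\check\rho}\sup_{\mathcal N}P\big(|\check\rho-\rho|\ge c\psi_{m,n}\big)\ge\frac14,\qquad \inf_{\check\mu}\sup_{\mathcal N}P\big(\operatorname{Loss}(\check\mu)\ge c\psi_{m,n}^2\big)\ge\frac14.$$
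*For $n=2,3$, there are two mixtures of laws in $\mathcal N$, each with a single value of $\rho$, that have different values of $\rho$ and give $y_i$ exactly the same distribution.*

Under exact normality, $E\operatorname{sign}(r_{i1}r_{i2})=(2/\pi)\arcsin\rho$ for every $\sigma_i$. This gives the rate $m^{-1/2}$ with $n=2$ when $\beta$ is known. Theorem 4 shows that no finite list of normal moments can take the place of normality. The same argument shows that larger areas do not rescue the normal-theory estimator.

**Corollary 1.** *For every $n\ge2$, the normal-theory maximum likelihood estimator of $\lambda$, with $\beta=0$ known and the $\sigma_i$ profiled out, is inconsistent under some laws in $\mathcal N$.*

The number seven has a simple explanation. A weight has $n-2$ degrees of freedom, and (A2) guarantees it a finite variance when $n-2>4$. Conversely, $n-1$ units of an area fall within $\sigma_i/t$ of one another with probability of order $t^{-(n-2)}$. Such an area resembles a much more precise area with one outlier, and the proof uses this resemblance to conceal a change in $\rho$.

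### 3.3 Variances of bounded ratio

The threshold also appears when $1\le\sigma_i^2\le H$ for a known $H$. Let $\mathcal E$ denote either of the normalized errors
$$m(\check\rho-\rho)^2\qquad\text{or}\qquad(\check\beta-\beta)^2\sum_{i=1}^m\sigma_i^{-2}.$$
Both can be made $O_p(1)$ when the $\sigma_i$ are known.

**Theorem 5.** *Consider the intercept-only model under (A), with $n_i=n$ and $1\le\sigma_i^2\le H$.*

*(i) Let $n\ge2$ and $\epsilon>0$. There are positive constants $c,C,H_0$ such that, for every $H\ge H_0$,*
$$\limsup_{m\to\infty}\,\inf\sup P\{\mathcal E>C\kappa_n(H)\}\le\epsilon,\qquad \liminf_{m\to\infty}\,\inf\sup P\{\mathcal E\ge c\kappa_n(H)\}\ge\frac14 .$$
*The infimum is over estimators and the supremum is over the model.*

*(ii) Let $n\ge1$, and suppose it is known that $v_i=0$. Then the same statements hold for $\beta$, with $\kappa_{n+1}(H)$ in place of $\kappa_n(H)$.*

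The unweighted mean loses a factor of order $H$ in the worst case. By part (i), this order cannot be improved with two units, and each further unit up to the fifth removes a factor $H^{1/4}$. By part (ii), the Neyman–Scott common mean can be estimated under (A2) with bounded loss of efficiency if and only if there are at least six replicates.

## 4. Concluding Remarks

Under (A), with area-level covariates and seven units per area, two weighted least squares fits recover the BLUP at the usual rate. Neither normality nor a variance function is needed. With fewer units, additional assumptions supply information that the data cannot, and the table in Section 1 measures how much.

The results have three limitations. First, the lower bounds let the shapes of the distributions vary between areas and impose no smoothness on the densities. A common shape or smoothness might permit better rates. Second, with unit-level covariates we have removed the cost $d_i$ only for $\rho$, and only when $n\ge5$. Third, our benchmark is the BLUP. We do not estimate its area-specific mean squared error, which depends on $\sigma_i^2$.

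## Appendix

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $m$, $H$, the design or the $\sigma_i$.

### A1. Tails of the weights

Fix $(i,j)$ and write $e=(e_{il})_{l\ne j}$. For both constructions in Section 2.2,
$$W_{ij}:=\sigma_i^2/s_{ij}^2=\nu/\|M(e+d)\|^2,$$
where $M$ is an orthogonal projection of rank $\nu\ge n-2$ with $M\mathbf 1=0$. In the first construction $d=0$. In the second, $d=X_{i(j)}(\beta-\tilde\beta)/\sigma_i$, which is nonrandom given the first half.

**Lemma 1.** *Let $\nu\ge1$. For $x\ge1$ and $l\ne j$, we have $P(W_{ij}>x\mid e_{il})\le Cx^{-\nu/2}$. If $d=0$ and $M$ is the centering matrix, then also $P(W_{ij}>x)\ge cx^{-\nu/2}$.*

*Proof.* Write $M=OO'$, where $O$ has $\nu$ orthonormal columns. After deleting row $l$ of $O$, the Gram determinant is $1-M_{ll}$. This is at least $1/(n_i-1)$ because $M\mathbf 1=0$. By the Cauchy–Binet formula, some $\nu\times\nu$ minor avoiding row $l$ has absolute value at least $c$. Given all errors outside the rows of this minor, $O'(e+d)$ has density at most $K^\nu/c$. This proves the upper bound.

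For the lower bound, divide $[-2,2]$, which has probability at least $3/4$, into $N$ equal intervals. By convexity, all $\nu+1$ errors fall in one interval with probability at least $(3/4)^{\nu+1}N^{-\nu}$. On this event $W_{ij}\ge N^2/8$. ∎

### A2. Proofs of Theorems 1 and 3

Put $D_{ij}^2=E[1/W_{ij}]=1+\|Md\|^2/\nu$. For Theorems 1 and 3, $D_{ij}=1$. For later use, when $n\ge5$ we bound $\hat\rho-\rho$ under the weaker condition
$$\max_jD_{ij}\le C\quad\text{for at least }cm\text{ areas}. \tag{5}$$
Let $R_{ij}=r_{ij}/\sigma_i$ and $Z_{ij}=z_{ij}/\sigma_i$. We omit the indices in sums over $(i,j)$.

*Step 1: truncation.* Let $\bar W=\min\{W,(N_1m)^{2/(n-2)}\}$. By Lemma 1, all $\bar W$ equal $W$ with probability at least $1-C/N_1$. We may therefore fix $N_1$ and use $\bar W$ when proving $O_p$ bounds. Integrating the tail bound gives
$$E[\bar W\mid e_{il}]\le CV_1,\qquad E[\bar W^2\mid e_{il}]\le CV_2, \tag{6}$$
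where $(V_1,V_2)$ equals $(\log m,m)$, $(1,m^{1/3})$, $(1,\log m)$ and $(1,1)$ for $n=4$, $5$, $6$ and $n\ge7$, respectively. In each case $\psi_{m,n}=V_1^{-1}(V_2/m)^{1/2}$.

By (2), $\bar WRZ$ has mean zero. Also
$$R^2Z^2\le C(u_i^4+e_{ij}^4)+C(u_i^2+e_{ij}^2)\|e\|^2.$$
Since the areas are independent, (6) gives
$$\sum WRZ=O_p\{(mV_2)^{1/2}\},\qquad \sum WZ^2=O_p(mV_1). \tag{7}$$

We next show that, with probability tending to one,
$$\sum WR^2\ge cmV_1. \tag{8}$$
For $n\ge5$, Jensen's inequality gives $E[\min(W,1)R^2]\ge(1+D^2)^{-1}$. These terms have bounded variance, so (5) implies (8). For $n=4$, Lemma 1 shows that $\sum\min(W,m^{1/2})R^2$ has mean at least $cm\log m$ and variance at most $Cm^{3/2}$.

*Step 2: the covariates.* Let $\xi_{ij}$ be the nonredundant part of $(x_{ij},\bar x_{i(j)})$, and set
$$J=\sum\frac{\xi\xi'}{\sigma^2D^2},\qquad a=\frac{J^{-1/2}\xi}{\sigma D},\qquad A=\sum D^2Waa',\qquad U=\sum DWRa.$$
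Then $\sum aa'=I$. The weighted projection of $r$ on the covariates has squared length $Q=U'A^{-1}U$. Eliminating the covariates from (4) and applying the Cauchy–Schwarz inequality gives
$$|\hat\rho-\rho|\le\frac{|\sum WRZ|+Q^{1/2}(\sum WZ^2)^{1/2}}{\sum WR^2-Q}. \tag{9}$$

The Gauss–Markov matrix inequality gives $A^{-1}\le\sum(D^2W)^{-1}aa'$. The right side has mean $I$, so $\|A^{-1}\|=O_p(1)$. The triangle inequality gives $D^2\le C(1+\|e\|^2+1/W)$, so $E[D^2\bar W^2]\le CV_2$ by (6). The truncated summands of $U$ have mean zero by (2). Hence
$$\|U\|^2=O_p(V_2),\qquad Q=O_p(V_2).$$
For $n\ge5$ we have $V_2=o(m)$, and (7)–(9) give $\hat\rho-\rho=O_p(\psi_{m,n})$.

Now repeat this step with $\xi_{ij}=x_{ij}$ and $D=1$. Then $J^{1/2}(\hat\beta-\beta)=A^{-1}U$, so
$$\sum\sigma_i^{-2}\{x_{ij}'(\hat\beta-\beta)\}^2=O_p(V_2). \tag{10}$$
Since $X'\Sigma^{-1}X\le J$, Theorem 1(i) follows.

*Step 3: the case $n=4$.* Here $\xi=x$ and $D=1$, and we need a sharper bound on $Q$. Let $\mathcal L$ be the set of pairs with $\|a\|^2\le m^{-1/2}$. Its complement has at most $pm^{1/2}$ elements.

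The matrix $\sum_{\mathcal L}\min(W,m^{1/4})aa'$ has mean at least $c\log m\sum_{\mathcal L}aa'$. Its expected squared Frobenius deviation is at most $Cm^{1/4}\sum_{\mathcal L}\|a\|^4=O(m^{-1/4})$. Combine this with $\|A^{-1}\|=O_p(1)$. For small $c'>0$, with probability as close to one as desired,
$$A\ge c'G,\qquad G=I+\log m\sum_{\mathcal L}aa'.$$
Split the truncated version of $U$ into the sums $U_1$ over $\mathcal L$ and $U_2$ over its complement. By (6),
$$E[U_1'G^{-1}U_1]\le Cm\sum_{\mathcal L}a'G^{-1}a\le\frac{Cm}{\log m},\qquad E\|U_2\|\le C\log m\sum_{\mathcal L^c}\|a\|\le Cm^{1/4}\log m.$$
Thus $Q=O_p(m/\log m)$, and (7)–(9) prove Theorem 1(ii). On the same event,
$$\sum_{\mathcal L}\sigma_i^{-2}\{x_{ij}'(\hat\beta-\beta)\}^2\le\frac{U'A^{-1}GA^{-1}U}{\log m}\le\frac{Q}{c'\log m}=O_p\Big(\frac m{\log^2m}\Big). \tag{11}$$

*Step 4: prediction.* We have
$$\hat\mu_i-\tilde\mu_i=\{1-\gamma_i(\hat\rho)\}\bar x_i'(\hat\beta-\beta)+\{\gamma_i(\hat\rho)-\gamma_i(\rho)\}\bar r_i.$$
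The derivative of $\gamma_i$ lies in $[1/n_i,n_i]$, and $\sum_i\bar r_i^2/\sigma_i^2=O_p(m)$. Theorem 3 now follows from (10) when $n\ge5$ and from (11) when $n=4$. In the latter case, the areas outside $\mathcal L$ contribute $O(m^{-1/2})$ to the loss. ∎

### A3. Proof of Theorem 2

Let $r_i=y_i-X_i\beta$. For each fixed $b'$ and a large integer $N_0$, the density bound gives
$$P\{\|r_i\|>N_0\|y_i-X_ib'\|\}\le P(\|r_i\|>N_0^{1/2}\sigma_i)+2KN_0^{-1/2}\le1/16.$$
These events are defined by quadratic inequalities in $b'$. As $b'$ varies, they therefore select only polynomially many subsets of the areas. By symmetrization and Hoeffding's inequality, the number of them that occur is at most $m/16+o_p(m)$, uniformly in $b'$. With probability tending to one, $\beta$ is thus $N_0$-stable, and then so is $\tilde\beta$.

Take $b'=\beta$ in the stability of $\tilde\beta$. At most $m/8$ areas of the first half have $\|y_i-X_i\tilde\beta\|>N_0\|r_i\|$. For large $C$, with probability tending to one, at most $m/8$ areas have $\|r_i\|>C\sigma_i$. So at least $m/4-o_p(m)$ areas of the first half satisfy
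$$\|X_i(\tilde\beta-\beta)\|\le C'\sigma_i.$$
The nonrandom sets $\{i:\|X_ib\|\le C'\sigma_i\}$, $b\in\mathbb R^p$, are also polynomially many. The coins therefore split all of them evenly up to $o_p(m)$. Hence (5) holds in the second half with probability tending to one. Apply Steps 1 and 2 of A2 conditionally on the coins and the first half. ∎

### A4. Approximation by signed mixtures

We now show that a small change of $\beta$ or $\lambda$ can be reproduced almost exactly by a signed mixture of laws with the original parameters.

*Notation.* Let $\mathcal Mf=(\int x^lf(x)\,dx)_{l=0}^k$, and call $f$ *null* if $\mathcal Mf=0$. Let $\mathcal M(b,s)$ be the corresponding moment vector of $N(b,s)$, which is a polynomial in $(b,s)$. For a signed density $f$ in any dimension, $f^{[t]}$ denotes its image under multiplication by $t$.

Fix a linear right inverse $\Pi$ of $\mathcal M$ whose values are Lipschitz functions vanishing outside $[-1,1]$. Polynomials multiplied by $(1-x^2)_+$ provide one. Put
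$$\phi(b,s)=\Pi\mathcal M(b,s),\qquad \phi_t(b,s)=\phi(b/t,s/t^2)^{[t]}.$$
Then $\phi_t(b,s)$ has moments $\mathcal M(b,s)$ and support in $[-t,t]$.

Restrict the standard normal density to $[-B,B]$, and restore its moments by adding a function in the range of $\Pi$. For large $B\ge\max(2,\lambda_0^{-1/2})$, this gives a density $f_0\le1/2$. It is bounded away from zero on $[-B,B]$ and lies within $\eta/4$ of the normal law. Define
$$\mathcal F=\{f:\mathcal Mf=\mathcal Mf_0,\ |f-f_0|\le\eta f_0/4\},\qquad \mathcal G=\mathcal F^{[\sqrt{\lambda_0}]},\qquad g_0=f_0^{[\sqrt{\lambda_0}]}.$$

Let $L(g;f_1,\dots,f_n)$ be the symmetrization in $y\in\mathbb R^n$ of
$$\int g(v)\prod_{j=1}^nf_j(y_j-v)\,dv.$$
It is multilinear and symmetric in the $f_j$. It is unchanged if $g$ is shifted by $a$ and every $f_j$ by $-a$. Inside $L$, the symbol $f^l$ means $l$ copies of $f$.

A *state* is a triple $\theta=(\sigma,g,f)$ with scale $\sigma\in\{1,2,4,\dots\}$, $g\in\mathcal G$ and $f\in\mathcal F$. Put
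$$P_\theta=L(g;f^n)^{[\sigma]},\qquad P_\theta^{b,s}=L\big(g+\phi(b,\lambda_0s)-\phi(0,\lambda_0);f^n\big)^{[\sigma]},\qquad P_0=L(g_0;f_0^n).$$
The density $P_\theta$ belongs to $\mathcal N$, with $(\beta,\lambda)=(0,\lambda_0)$. For $(b,s)$ in a fixed neighborhood of $(0,1)$, so does $P_\theta^{b,s}$, with $(\beta,\lambda)=(\sigma b,\lambda_0s)$.

Define the *cost* $\|F\|_*$ as the infimum of $\sum|c_r|$ over finite representations $F=\sum c_rP_{\theta_r}$ with scales at most $\bar\sigma$. Here $\bar\sigma$ is a power of two fixed in the next proof. The cost is a seminorm on the span of these densities.

Let $\mathcal R=[-1,1]\times[0,2]$. Call $(g;f_1,\dots,f_l)$ *balanced* if, for some $(b,s)\in\mathcal R$, $\mathcal Mg$ is a multiple of $\mathcal M(b,\lambda_0s)$ and every $\mathcal Mf_j$ is a multiple of $\mathcal M(-b,s)$. Null members meet this requirement for every $(b,s)$.

**Lemma 2.** *Let $g,f_1,\dots,f_n$ be bounded and vanish outside $[-B-2,B+2]$. If they are balanced, or if at most one of them is not null, then*
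$$\|L(g;f_1,\dots,f_n)\|_*\le C\|g\|_\infty\prod_j\|f_j\|_\infty.$$

*Proof.* In the balanced case, a shift reduces the problem to $b=0$. For a real variable $z$, put
$$g_z=g+\Big(\int g\Big)\{\phi(0,\lambda_0z)-\phi(0,\lambda_0s)\},\qquad f_{j,z}=f_j+\Big(\int f_j\Big)\{\phi(0,z)-\phi(0,s)\}.$$
Then $L(g_z;f_{1,z},\dots,f_{n,z})$ is a polynomial in $z$ of degree at most $k(n+1)$, and we need its value at $z=s$. Fix $k(n+1)+1$ powers of two $\sigma$, so large that the supports of $f_0^{[\sigma]}$ and $g_0^{[\sigma]}$ contain $[-B-3,B+3]$. Let $\bar\sigma$ be the largest. By Lagrange interpolation, it suffices to prove the bound at the nodes $z=\sigma^2$.

At such a node, $f_{j,z}-(\int f_j)f_0^{[\sigma]}$ is null and is bounded in absolute value by $C\|f_j\|_\infty f_0^{[\sigma]}$. Hence $f_{j,z}$ is a linear combination of two members of $\mathcal F^{[\sigma]}$, with coefficients $O(\|f_j\|_\infty)$. The same holds for $g_z$ and $\mathcal G^{[\sigma]}$. By multilinearity, we may now assume that all arguments belong to these classes. The polarization identity reads
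$$L(g;f_1,\dots,f_n)=\frac1{n!}\sum_{\emptyset\ne S\subset\{1,\dots,n\}}(-1)^{n-|S|}|S|^nL(g;\bar f_S^{\,n}),$$
where $\bar f_S$ is the average of $f_j$ over $S$. Since $\mathcal F$ is convex, each $L(g;\bar f_S^{\,n})$ is some $P_\theta$. This proves the balanced case.

The vectors $\mathcal M(l/k,0)$, $0\le l\le k$, form a Vandermonde basis. So a single non-null argument is the sum of a null function and a combination of the $\phi(l/k,0)$, with coefficients bounded by $C$ times its supremum norm. Each piece gives a balanced tuple. ∎

The next lemma gains a factor $t$ over Lemma 2 when $n-1$ arguments are concentrated on a scale $1/t$. This factor corresponds to the degree of freedom absorbed by the random effect.

**Lemma 3.** *Let $t\ge1$ be an integer. Let $h$ be null, vanish outside $[-B,B]$, and satisfy $\sum_{a\in\mathbb Z}|h(x-a/t)|\le Ct$ for all $x$. Let $1\le l\le n$, and let $(g;f_1,\dots,f_l)$ be balanced. Suppose that its members are 1-Lipschitz and vanish outside $[-2,2]$, and that $g$ or $f_1$ is null. Then*
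$$\|L(g;f_1,\dots,f_l,h^{n-l})\|_*\le C't^{n-2}.$$

*Proof.* For $l\ge2$ this follows from Lemma 2. Let $l=1$, and let $\tau$ be the shift by $1/t$. We claim that, for $|c_a|\le1$ and for any $\tilde g,\tilde f$ supported in $[-3,3]$, one of which is null,
$$\Big\|\sum_{a=0}^{t-1}c_aL\big(\tilde g;\tilde f,(\tau^ah)^{n-1}\big)\Big\|_*\le Ct^{n-1}\|\tilde g\|_\infty\|\tilde f\|_\infty. \tag{12}$$
Take independent random signs $\zeta_{aj}$, and set
$$h_j=\sum_a\zeta_{aj}\tau^ah\quad(j\le n-2),\qquad h_{n-1}=\sum_ac_a\Big(\prod_{j\le n-2}\zeta_{aj}\Big)\tau^ah.$$
These functions are null and bounded by $Ct$. The sum in (12) equals $E\,L(\tilde g;\tilde f,h_1,\dots,h_{n-1})$, so Lemma 2 proves the claim.

Put $L_a=L(g;f_1,(\tau^ah)^{n-1})$. Summation by parts and shift invariance give
$$L_0=\frac1t\sum_{a=0}^{t-1}L_a-\sum_{a=0}^{t-1}\Big(1-\frac{a+1}t\Big)(L_{a+1}-L_a),$$
$$L_{a+1}-L_a=L\big(\tau g-g;\tau^{-1}f_1,(\tau^ah)^{n-1}\big)+L\big(g;\tau^{-1}f_1-f_1,(\tau^ah)^{n-1}\big).$$
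Both $\tau g-g$ and $\tau^{-1}f_1-f_1$ are bounded by $1/t$. Three applications of (12) finish the proof. ∎

From now on $t$ and $T$ range over powers of two, and $\delta_t=|b|/t+|s-1|/t^2$.

**Lemma 4.** *Let $\theta$ have scale $\sigma$, let $(b,s)\in\mathcal R$, and let $T\ge1$. Then*
$$P_\theta^{b,s}-P_\theta=\sum_rc_rP_{\theta_r}+E_T,\qquad \sum_r|c_r|\le C\sum_{t\le T}\delta_tt^{n-2}. \tag{13}$$
*The sum over $r$ is finite, involves only scales in $[\sigma,\bar\sigma\sigma T]$, and is empty if $T=1$. The remainder satisfies*
$$\int E_T=0,\qquad\int|E_T|\le C\delta_T,\qquad |E_T|\le C\delta_TT^{n-2}P_0^{[\sigma T]}. \tag{14}$$

*Proof.* By dilation, we may take $\sigma=1$. For $T=1$, (14) follows from $|\phi(b,\lambda_0s)-\phi(0,\lambda_0)|\le C\delta_1g_0$ and $f\le2f_0$. For $T\ge2$, define
$$g_t=\phi_t(b,\lambda_0s),\qquad q_t=\phi_t(-b,s)-\phi_t(0,1),\qquad F_t=L(g_t;f^n)-L\big(g_t;(f+q_t)^n\big).$$
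We take $E_T=F_T$, and pass from $P_\theta^{b,s}-P_\theta$ to $F_1,F_2,F_4,\dots,F_T$. We twice use the following consequence of interpolation on a fixed grid: a polynomial of fixed degree whose cost is at most $N$ on $\mathcal R$ is $CN$-Lipschitz in cost on $\mathcal R$.

*The first passage.* Let
$$\Psi(b,s)=L\big(\phi(b,\lambda_0s);\{f-\phi(0,1)+\phi(-b,s)\}^n\big).$$
Then $P_\theta^{b,s}-P_\theta-F_1=\Psi(b,s)-\Psi(0,1)$. The arguments of $\Psi$ are balanced, so its cost is bounded on $\mathcal R$. Hence this difference has cost at most $C\delta_1$.

*The passage from $t$ to $2t$.* Write $F_t-F_{2t}=S_1+S_2$, where
$$S_1=L(g_t-g_{2t};f^n)-L\big(g_t-g_{2t};(f+q_t)^n\big),$$
$$S_2=\sum_{l=0}^{n-1}L\big(g_{2t};q_{2t}-q_t,(f+q_{2t})^l,(f+q_t)^{n-1-l}\big).$$
Both $g_t-g_{2t}$ and $q_{2t}-q_t$ are null. The function $h=f^{[1/t]}-\phi(0,t^{-2})$ satisfies the conditions of Lemma 3, because $f$ is bounded and supported in $[-B,B]$.

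Let $\tilde g=(g_t-g_{2t})^{[1/t]}$ and
$$\Phi(b',s')=L\big(\tilde g;\{h+\phi(-b',s')\}^n\big)-L(\tilde g;h^n).$$
Lemma 3 applies to each term in the binomial expansion, so $\|\Phi\|_*\le Ct^{n-2}$ on $\mathcal R$. Therefore $S_1^{[1/t]}=\Phi(0,t^{-2})-\Phi(b/t,s/t^2)$ has cost at most $C\delta_tt^{n-2}$.

In $S_2^{[1/t]}$, the first argument has moments $\mathcal M(b/t,\lambda_0s/t^2)$. The null argument has Lipschitz constant at most $C\delta_t$. Each remaining argument is $h$ plus a $C$-Lipschitz function supported in $[-2,2]$ with moments $\mathcal M(-b/t,s/t^2)$. Expanding and applying Lemma 3 again gives cost at most $C\delta_tt^{n-2}$. Dilating back by $t$ and summing over $t<T$ proves (13).

*The remainder.* We have
$$F_T=-\sum_{l=0}^{n-1}L\big(g_T;q_T,f^l,(f+q_T)^{n-1-l}\big).$$
Here $\int q_T=0$, $\|q_T\|_1\le C\delta_T$, and the other arguments have bounded $L^1$ norms. This gives the first two claims in (14).

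Next, $\|g_T\|_\infty\le C/T$ and $\|q_T\|_\infty\le C\delta_T/T$. Integrating one further argument and bounding the rest gives $|F_T|\le C\delta_TT^{-2}$. If $F_T(y)\ne0$, there is $v$ with $|v|\le T$ and $|y_j-v|\le\max(B,T)\le BT/2$ for all $j$. Every $v'\in[-T,T]\cap[v-T,v+T]$ then satisfies $|y_j-v'|\le BT$, and this interval has length at least $T$. Thus $P_0^{[T]}(y)\ge cT^{-n}$, which gives the last claim. ∎

### A5. Construction of the priors

To perturb $\rho$, take $(b,s)=(0,1+\Delta)$. To perturb $\beta$, take $(b,s)=(\Delta/\sigma,1)$. Write $P_\theta'$ for the perturbed density. For each state, Lemma 4, or an average of its conclusions over $T$, gives
$$P_\theta'=P_\theta+\sum_{\theta'}\Gamma(\theta,\theta')P_{\theta'}+E_\theta.$$
Suppose that $\epsilon_0:=\sup_\theta\sum_{\theta'}|\Gamma(\theta,\theta')|\le1/2$. Let $\pi_0$ be a probability distribution on finitely many states $(\sigma,g_0,f_0)$, and define
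$$\tilde\pi=\sum_{r\ge0}\pi_0|\Gamma|^r,\qquad \pi'=\tilde\pi/Z_0,\qquad \pi=(\tilde\pi+\tilde\pi\Gamma)/Z_0,$$
where $Z_0\in[1,1+2\epsilon_0]$ is the mass of $\tilde\pi$. These measures have countable support. Since $\tilde\pi-\tilde\pi|\Gamma|=\pi_0$, both $\pi$ and $\pi'$ dominate $\pi_0/2$. The mixtures $\bar P=\sum\pi(\theta)P_\theta$ and $\bar P'=\sum\pi'(\theta)P'_\theta$ satisfy
$$\bar P'-\bar P=\sum_\theta\pi'(\theta)E_\theta. \tag{15}$$
Integrating (15) shows that $\pi$ has mass one.

We draw the states of the areas independently from $\pi$ or from $\pi'$. If $m\|\bar P'-\bar P\|_1$ or $m\chi^2(\bar P',\bar P)$ is sufficiently small, the two laws of the data are within total variation distance $1/4$. By Le Cam's two-point inequality, every estimator then misses the parameter by at least $c\Delta$ with probability at least $3/8$ under one of the two laws. The same holds under some fixed sequence of states.

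*A chi-square bound.* Restrict the scales to $1,2,\dots,\bar\sigma2^N$, and give each a positive mass $\pi_0(\sigma)$. At scale $\sigma$, use $T=\omega/\sigma$ with averaging weight $\alpha_{\sigma\omega}$, where either $\omega=\sigma$ or $\sigma<\omega\le2^N$. No scale outside the permitted range is then generated. Assume that
$$2\epsilon_0\le\min_\sigma\pi_0(\sigma), \tag{16}$$
so that $\pi'$ gives scale $\sigma$ mass at most $2\pi_0(\sigma)$.

By (14), the right side of (15) is a sum of functions $E_{\sigma\omega}$ with
$$\int|E_{\sigma\omega}|\le Cc_{\sigma\omega},\qquad |E_{\sigma\omega}|\le Cc_{\sigma\omega}(\omega/\sigma)^{n-2}P_0^{[\omega]},\qquad c_{\sigma\omega}=\pi_0(\sigma)\alpha_{\sigma\omega}\delta_{\omega/\sigma}.$$
Also $\bar P\ge\frac12\sum_\omega\pi_0(\omega)P_0^{[\omega]}$. Apply the Cauchy–Schwarz inequality to the sum over $\omega$. In each product $E_{\sigma\omega}E_{\sigma'\omega}$, bound one factor pointwise and integrate the other. This gives
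$$\chi^2(\bar P',\bar P)\le C\sum_\omega\frac1{\pi_0(\omega)}\sum_{\sigma,\sigma'}c_{\sigma\omega}c_{\sigma'\omega}\Big(\frac\omega{\max(\sigma,\sigma')}\Big)^{n-2}.$$
For $n\ge3$, the inner sum is at most $C$ times its diagonal part, because the kernel $\{\min(\sigma,\sigma')/\max(\sigma,\sigma')\}^{(n-2)/2}$ has bounded row sums. For $n=2$ the same holds in the choice below, where at most two $\sigma$ contribute to each $\omega$.

For $\rho$, put $\iota_\sigma=\pi_0(\sigma)$ and note that $\delta_{\omega/\sigma}=\Delta\sigma^2/\omega^2$. For $\beta$, put $\iota_\sigma=\pi_0(\sigma)/\sigma^2$ and note that $\delta_{\omega/\sigma}=\Delta/\omega$. In both cases,
$$\chi^2(\bar P',\bar P)\le C\Delta^2\sum_{\sigma\le\omega}\frac{\iota_\sigma^2\alpha_{\sigma\omega}^2}{\iota_\omega}\Big(\frac\omega\sigma\Big)^{n-6}. \tag{17}$$
The sum is homogeneous of degree one in $\iota$, so we specify $\iota$ up to normalization. We set $\alpha_{\sigma\sigma}=1$ unless stated otherwise.

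- For $n\le5$, let $T=2^N$, $\iota_1=1$ and $\iota_T=T^{(n-6)/2}$. Let the other $\iota_\sigma$ sum to $\iota_T$, and take $\alpha_{1T}=1$. The sum in (17) is $3\iota_T$.
- For $n=6$, let $\iota_{2^l}=\max(N+1-l,1)$. For $\sigma\le2^N$, take $\alpha_{\sigma\omega}$ proportional to $\iota_\omega$ on $\sigma\le\omega\le2^N$. Each $\sigma$ contributes at most 2 to the sum, while $\sum\iota_\sigma\ge N^2/2$.
- For $n\ge7$, any $\iota$ will do.

With $H_N=(\bar\sigma2^N)^2$, these choices give, under (16),
$$\chi^2(\bar P',\bar P)\le\frac{C\Delta^2}{\kappa_n(H_N)}\sum_\sigma\iota_\sigma. \tag{18}$$

### A6. Proofs of Theorem 4 and Corollary 1

For $n\le5$, let $\pi_0$ be a point mass and use the same $T$ at every state, with no upper limit on the scales. By (13)–(15),
$$\epsilon_0\le C\Delta\sum_{t\le T}t^{n-4},\qquad \|\bar P'-\bar P\|_1\le C\Delta T^{-2}.$$

For $n=2,3$ the series converges. The telescoping construction in Lemma 4 can then be continued indefinitely, with summable coefficients and no remainder. A small constant $\Delta$ gives $\bar P'=\bar P$.

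For $n=4$, take $T\asymp m$ and $\Delta=c/\log m$. For $n=5$, take $T\asymp m^{1/3}$ and $\Delta=cm^{-1/3}$. In both cases, $\epsilon_0$ and $m\|\bar P'-\bar P\|_1$ are as small as required when $c$ is small.

For $n=6$, use (18) with $2^N\asymp m^{1/8}$ and $\Delta^2=cN/m$. Condition (16) holds because $\epsilon_0\le C\Delta4^N=o(N^{-2})$. For $n\ge7$, use (18) with fixed $N$ and $\Delta^2=c/m$. This proves the bound for $\rho$, with probability $3/8$ in place of $1/4$.

Now suppose that a predictor has $\operatorname{Loss}(\check\mu)<c_1\psi_{m,n}^2$ with probability at least $3/4$ throughout $\mathcal N$, where $c_1$ is small. On this event, at least four fifths of the areas satisfy $|\check\mu_i-\tilde\mu_i|\le(5c_1)^{1/2}\psi_{m,n}\sigma_i$. The density of $\bar y_i/\sigma_i$ is at most $nK$. With probability tending to one, at least four fifths of the areas therefore satisfy $|\bar y_i|\ge\sigma_i/(20nK)$.

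Since $\tilde\mu_i=\gamma_1(\rho)\bar y_i$, the median of $\check\mu_i/\bar y_i$ is then within $Cc_1^{1/2}\psi_{m,n}$ of $\gamma_1(\rho)$. The inverse of $\gamma_1$ is Lipschitz. For small $c_1$, this contradicts the bound for $\rho$. ∎

For Corollary 1, the profile score for $\lambda$ is a positive multiple of the sum over areas of
$$S_\lambda(y_i)=\frac{n\bar y_i^2}{n\bar y_i^2+(1+n\lambda)\sum_j(y_{ij}-\bar y_i)^2}-\frac1n.$$
This function is bounded, continuous and strictly decreasing in $\lambda$. Consistency under every $P_\theta$ would force $\int S_{\lambda_0}P_\theta=0$ for all $\theta$. Lemma 4 then gives $\int S_{\lambda_0}P_\theta^{0,s}=\int S_{\lambda_0}E_T$, which tends to zero as $T\to\infty$. Under $P_\theta^{0,s}$, the estimator would thus converge to $\lambda_0$ instead of $\lambda_0s$. ∎

### A7. Proof of Theorem 5

*Lower bound in (i).* Take the largest $N$ with $H_N\le H$. In (18), put $\Delta^2=c\kappa_n(H)/(m\sum\iota_\sigma)$. Since $H$ is fixed and $\Delta\to0$, condition (16) holds for large $m$. For $\rho$ we have $\sum\iota_\sigma=1$, and the claim follows. For $\beta$, both priors dominate $\pi_0/2$. Hence $\sum_i\sigma_i^{-2}\ge(m/4)\sum\iota_\sigma$ with probability tending to one under both, and the claim follows again.

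*Upper bound in (i).* Write $\kappa=\kappa_n(H)$ and $s_*=\max(s_{ij},1)$. Use the estimators of Section 2.2 with the weights
$$w_{ij}=\begin{cases}H^{-1},&n=2,\\ (\kappa s_*^2)^{-1}+H^{-1},&n=3,4,\\ (\kappa s_*^2)^{-1}+(H^{1/2}s_*)^{-1},&n=5,\\ (\kappa s_*^2)^{-1},&n\ge6.\end{cases}$$
We claim that $\Omega=\sigma_i^2w_{ij}$ satisfies, for $l\ne j$,
$$E\Omega\ge c/\kappa,\qquad E[\Omega^2\mid e_{il}]\le CE\Omega,\qquad E[\Omega\mid e_{il}]\le CE\Omega. \tag{19}$$
This is immediate for $n=2$. For $n\ge3$, let $x=\sigma_i/H^{1/2}\le1$. Since $Es_*^2\le2\sigma_i^2$, Jensen's inequality gives the first bound. It also gives $E\Omega\ge cx$ for $n=5$, while $E\Omega\ge x^2$ for $n=3,4$.

We have $\sigma_i^2/s_*^2=\min(W_{ij},\sigma_i^2)$. By Lemma 1, the conditional second moment of $\sigma_i^2/(\kappa s_*^2)$ is at most $Cx^{6-n}$ for $n\le5$, and at most $C/\kappa$ for $n\ge6$. The additional term in $\Omega$ has conditional second moment $x^4$ for $n=3,4$, and at most $Cx^2$ for $n=5$. This proves the second bound. The third holds because $\Omega$ is nondecreasing in $W_{ij}$, and Lemma 1 gives $P(W_{ij}>a\mid e_{il})\le CP(W_{ij}>a)$ for all $a$.

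By (2) and (19),
$$E\Big(\sum wr\Big)^2\le C\sum Ew,\qquad \sum Ew\ge \frac c\kappa\sum_i\sigma_i^{-2}.$$
For fixed $H$, $\sum w/\sum Ew\to1$ in probability. This proves the bound for $\hat\beta$, and shows that $Q=O_p(1)$.

Next put $\Lambda=\sum E\Omega\ge cm/\kappa$. As in (7) and (8), $E(\sum\Omega RZ)^2\le C\Lambda$ and $E\sum\Omega Z^2\le C\Lambda$, and $\sum\Omega R^2\ge\Lambda/2$ with probability tending to one. Inequality (9), with $\Omega$ in place of $W$, gives $\hat\rho-\rho=O_p(\Lambda^{-1/2})$. The constants do not depend on $H$.

*Lower bound in (ii).* Now let $L(f_1,\dots,f_n)$ be the symmetrized product density, and omit $g$ from the states. The proof of Lemma 2 applies unchanged when all $\mathcal Mf_j$ are multiples of one $\mathcal M(0,s)$. Put
$$\tilde f=f+\phi(b,1)-\phi(0,1),\qquad q_t=\phi_t(0,1)-\phi_t(b,1),\qquad E_t=L(\tilde f^n)-L\big((\tilde f+q_t)^n\big).$$
Then $E_1$ is the difference between the perturbed and unperturbed densities. The difference $(E_t-E_{2t})^{[1/t]}$ telescopes into $n$ products. Each has one null factor bounded by $C\delta_t$, and $n-1$ factors bounded by $Ct$ with moments $\mathcal M(0,t^{-2})$. Its cost is therefore at most $C\delta_tt^{n-1}$.

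Also $\int E_T=0$ and $\int|E_T|\le C\delta_T$. The function $E_T$ is bounded by $C\delta_T/T$ and supported in $[-BT,BT]^n$, where $P_0^{[T]}\ge cT^{-n}$. So Lemma 4 holds with the exponent $n-1$ in place of $n-2$. Section A5 and the argument for (i) now apply with $n+1$ in place of $n$.

*Upper bound in (ii).* Let $\tilde\beta$ be the mean of the first $\lfloor m^{1/2}\rfloor$ areas, and set these areas aside. For fixed $H$, they carry a vanishing fraction of $\sum\sigma_i^{-2}$, and $|\tilde\beta-\beta|\le1$ with probability tending to one. In the other areas, use the weights displayed above for $n+1$. For $n\ge2$, take $s_{ij}^2$ to be the mean of $(y_{il}-\tilde\beta)^2$ over $l\ne j$.

Condition on such a $\tilde\beta$. Each weight is independent of its own error, $Es_*^2\le3\sigma_i^2$, and the density bound gives $P(\sigma_i^2/s_{ij}^2>a)\le Ca^{-(n-1)/2}$. Hence $E\Omega\ge c/\kappa_{n+1}(H)$ and $E\Omega^2\le CE\Omega$ as before. These are the only parts of (19) used for $\hat\beta$. ∎
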